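# HOW MUCH A GIBBS CLASSIFIER CAN GAIN FROM A LOWER TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under complexity and margin assumptions with exponents $0<q<1$ and $\kappa>1$, Audibert's Gibbs classifiers, whose inverse temperature $\lambda$ is at most the sample size $N$, converge at the rate $N^{-\kappa/(2\kappa-1+q)}$. Some families of distributions satisfying such assumptions can be learned much faster. We determine how much can be gained by changing the prior and lowering the temperature.

We consider binary classification, arbitrary data-independent priors, and families with a common input distribution that satisfy a uniform two-sided form of the assumptions. Let $\lambda\le\beta N$ with $1\le\beta\le\frac\kappa q\log N$. On *every* such family, even if an oracle chooses $\lambda$, the worst-case excess risk is at least of order
$$\max\Big\{e^{-\beta}N^{-\frac{\kappa}{2\kappa-1+q}},\ (Ne^{\beta})^{-\frac{\kappa}{\kappa+q}}\Big\},$$
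up to a power of $\beta$. We construct one family on which this bound is attained, up to logarithmic factors, for all these $\beta$.

For smooth boundary fragments with a known noise profile and $\kappa\ge2$, the critical inverse temperature has order $N\log N$. When $\lambda=o(N\log N)$, no prior improves Audibert's exponent. When $\lambda$ is a large enough multiple of $N\log N$, one draw from a suitable Gibbs distribution attains the strictly better minimax exponent.

**Contents.** 1. Setup and notations. 2. The different types of lower bounds. 3. The best rate at a given temperature. 4. Gibbs distributions and pure noise. 5. Proofs. Appendix A. Three standard bounds.

*2020 Mathematics Subject Classification.* 62H30, 62C20, 68Q32.

*Key words and phrases.* Gibbs classifiers, temperature, margin assumptions, lower bounds, interpolation.

## 1. Setup and notations

We observe $N$ independent copies $(X_i,Y_i)$ of a pair with values in $\mathcal X\times\{-1,+1\}$. Its law belongs to a family $(\mathbb P_\theta)_{\theta\in\Theta}$ whose members have the same input distribution $\mu$. We write $\mu h$ for the integral of $h$. Let $\eta_\theta(x)\triangleq\mathbb E_\theta(Y|X=x)$, and let $f_\theta\triangleq\operatorname{sign}\eta_\theta$ be the Bayes classifier, with $\operatorname{sign}0=1$. A classifier $f$ has error probability $R(f)$, empirical error rate $r(f)$ and excess risk
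$$\mathcal E_\theta(f)\triangleq R(f)-R(f_\theta)=\mu\big(|\eta_\theta|\mathbb 1_{f\ne f_\theta}\big).$$

A *prior* is a probability distribution $\pi$ on any measurable space of classifiers for which $(f,x)\mapsto f(x)$ is measurable. It may depend on $N$ and on the family, but not on the sample. It need not be supported by the model $\{f_\theta:\theta\in\Theta\}$. The Gibbs classifier with inverse temperature $\lambda$ is one draw from
$$\pi_{-\lambda r}\triangleq\frac{e^{-\lambda r}}{\pi e^{-\lambda r}}\cdot\pi .$$

**Definition 1.1.** Let $\kappa>1$, $0<q<1$ and $b\ge1$. The family satisfies (A) if there is a pseudo-distance $d$ on $\Theta$, with $d(\theta,\theta')\ge\mu(f_\theta\ne f_{\theta'})$, for which the following hold.

- **(A1)** For $0<u\le1/b$, the space $(\Theta,d)$ has a $u$-net of size at most $\exp(bu^{-q})$. It also contains at least $\exp(u^{-q}/b)$ points such that $\mu(f_\theta\neq f_{\theta'})\ge u$ for any two of them.
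- **(A2)** $\mu(|\eta_\theta|\le z^{\kappa-1})\le bz$ for all $\theta$ and $z>0$.
- **(A3)** $\mathcal E_\theta(f)\le b\,[\mathcal E_{\theta'}(f)+d(\theta,\theta')^\kappa]$ for all $\theta,\theta'$ and all classifiers $f$.

By (A2), $\mu(f\ne f_\theta)\le bz+z^{1-\kappa}\mathcal E_\theta(f)$ for all $z>0$. Together with (A3), this gives
$$\mu(f\ne f_\theta)\le(b+1)\,\mathcal E_\theta(f)^{1/\kappa},\qquad \mathcal E_\theta(f_{\theta'})\le b\,d(\theta,\theta')^\kappa. \tag{1.1}$$
When $d$ is the probability of disagreement, (A) therefore implies the (CM) assumptions of [1, Section 3.2.1]. It further asks that the entropy have exact order $u^{-q}$, that the model contain the Bayes classifier, and that the margin conditions extend to classifiers outside the model.

**Example 1.2 (boundary fragments).** Let $\mu$ be uniform on $[0,1]^2$. Let $\Theta$ be the set of functions $\theta:[0,1]\to[\frac14,\frac34]$ in the unit Hölder ball of order $1/q$, with $d$ the supremum distance. Put
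$$\eta_\theta(x_1,x_2)=\psi\big(x_2-\theta(x_1)\big),\qquad\psi(z)=\tfrac12\operatorname{sign}(z)|z|^{\kappa-1}.$$
Condition (A1) is the classical estimate of the $L^\infty$ and $L^1$ entropies of a Hölder ball (see [10]), and (A2) is immediate. For (A3), consider the band $|x_2-\theta'(x_1)|\le d(\theta,\theta')$. Outside it, $f_\theta=f_{\theta'}$ and $|\eta_\theta|\le2^{\kappa-1}|\eta_{\theta'}|$. The integral of $|\eta_\theta|$ over it is at most $2^{\kappa-1}d(\theta,\theta')^\kappa$.

The letters $c,C$ denote positive constants that depend only on $(b,\kappa,q)$ and may change at each occurrence. Throughout, $N$ exceeds a constant of this kind. We write $K$ for the Kullback-Leibler divergence and set
$$u_N\triangleq N^{-\frac1{2\kappa-1+q}} .$$

Section 2 places the question among known lower bounds, and Section 3 states the results. Section 4 contains the tools for the lower bound. The theorems are proved in Section 5.

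## 2. The different types of lower bounds

**2.1. Bounds for the least favorable family.** Audibert [1] compares two randomized classifiers through their probability of disagreement. He uses this comparison to select an inverse temperature of order between $\sqrt N$ and $N$, and obtains the rate $u_N^\kappa$ under (CM). Catoni [5] develops this method further. The rate is optimal in the sense of Mammen and Tsybakov [12, 15]: on some family with exponents $(\kappa,q)$, no estimator does better.

This leaves open what happens on a given family. Labels far from the decision boundary may carry information about its position, and plug-in rules can exploit such regularity [2]. In Example 1.2 with $\kappa\ge2$, the minimax exponent is $\frac\kappa{2+q}$, which exceeds $\frac\kappa{2\kappa-1+q}$.

**2.2. Bounds for particular estimators or priors.** Minimizing the number of errors in a smooth parametric model leads to cube-root asymptotics [9]; see [14] for growing dimension. In fixed dimension, averaging the parameter under a Gibbs distribution can be faster [8]. Lecué [11] shows that penalized empirical risk minimization is suboptimal for aggregating a finite dictionary. The papers [6, 17] exhibit priors and distributions on which insufficiently regularized Bayesian and PAC-Bayesian rules overfit.

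**2.3. Bounds for the best prior.** We fix the family and the range of temperatures, and we optimize over all priors. The question is suggested by Remark 3.6 of [1], which argues that restricting $\lambda$ to be at most of order $N$ costs nothing in the guarantee proved there. For the risk of the estimator itself, we shall see that this restriction can cost a power of $N$.

The reason is the following. A prior may reverse its predictions on a fine random set of measure $p$. This costs at most $p$ in risk, but it lets the Gibbs distribution fit a fraction of about $\min(1,pe^{\lambda/N})$ of the noisy labels. The positions of these labels carry information on $\theta$. Our lower bound shows that, on the most favorable families, no prior gains a larger power of $N$ than this device does.

Several ingredients are borrowed. Moitra, Perry and Wein [13] use modifications of the data in a helpful direction to study the limits of robust algorithms, and Lemma 4.1 follows that idea. Lemma 4.3 is an analogue of Sudakov's minoration. The second term of our lower bound comes from a packing argument of the kind used in differential privacy [7]. Theorem 3.3 encodes a minimum distance estimator of Yatracos [16] in a prior. That interpolating rules can be minimax is known for kernel methods [3].

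## 3. The best rate at a given temperature

For $1\le\beta\le\frac\kappa q\log N$, define
$$\varepsilon_N(\beta)\triangleq\max\Big\{e^{-\beta}N^{-\frac{\kappa}{2\kappa-1+q}},\ (Ne^{\beta})^{-\frac{\kappa}{\kappa+q}}\Big\}.$$

**3.1. A bound for every family and every prior.**

**Theorem 3.1.** *Assume (A). For any $1\le\beta\le\frac\kappa q\log N$ and any data-independent prior $\pi$,*
$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[\inf_{0\le\lambda\le\beta N}\pi_{-\lambda r}\mathcal E_\theta\Big]\ \ge\ c\,\beta^{-7\kappa}\,\varepsilon_N(\beta).$$

*Proof.* See Section 5.1. □

*Remark 3.1.* The infimum is inside the expectation, so the bound covers every rule for choosing $\lambda$ in $[0,\beta N]$, including rules that know $\theta$. The theorem does not require the divergences $K(\mathbb P_\theta,\mathbb P_{\theta'})$ to be small. This is why the bound can exceed the minimax risk.

*Remark 3.2.* For $\beta=1$ the bound is $cu_N^\kappa$, with no logarithmic loss, and Proposition A.1(i) matches it. Thus $u_N^\kappa$ is the exact rate of the best Gibbs classifier with $\lambda\le N$ on each family satisfying (A), however easy that family is. In particular, no change of prior or of selection rule takes Algorithm 3.6 of [1] beyond this rate. Priors that depend on the sample, as in the transductive part of [1], are not covered.

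**3.2. A family that attains the bound.**

**Theorem 3.2.** *For any $\kappa>1$ and $0<q<1$, there is a family satisfying (A), independent of $N$ and $\beta$, with the following property. For all large $N$ and any $1\le\beta\le\frac\kappa q\log N$, some data-independent prior $\pi$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\pi_{-\beta Nr}\mathcal E_\theta\le C(\log N)^{4\kappa/q}\,\varepsilon_N(\beta).$$

*Proof.* See Section 5.2. □

*Remark 3.3.* Suppose that $\lambda\le aN\log N$ with $0<a\le\kappa/q$. By the two theorems, the best exponent over all families satisfying (A) and all priors is exactly
$$\min\Big\{\frac{\kappa}{2\kappa-1+q}+a,\ \frac{\kappa(1+a)}{\kappa+q}\Big\}.$$
At $a=\kappa/q$ it equals $\kappa/q$, which no estimator can exceed (Proposition A.1(ii)). So the range of $\beta$ that we consider is the whole relevant range.

**3.3. The critical temperature for boundary fragments.** The family of Theorem 3.2 is designed for the purpose. A polynomial gain also occurs in a classical model.

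**Theorem 3.3.** *In Example 1.2, assume $\kappa\ge2$. There is a constant $C_0$ such that, for any $\lambda\ge C_0N\log N$, some data-independent prior $\pi$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\pi_{-\lambda r}\mathcal E_\theta\le C\Big(\frac{\log N}N\Big)^{\frac\kappa{2+q}}.$$

*Proof.* See Section 5.3. □

**Corollary 3.4.** *In Example 1.2, assume $\kappa\ge2$ and let $\lambda_N\ge N$. Let $\mathcal R_N$ be the infimum of $\sup_\theta\mathbb E_\theta\,\pi_{-\hat\lambda r}\mathcal E_\theta$ over data-independent priors and data-driven $\hat\lambda\in[0,\lambda_N]$.*

- *If $\lambda_N=o(N\log N)$, then $\mathcal R_N=N^{-\frac\kappa{2\kappa-1+q}+o(1)}$.*
- *If $\lambda_N\ge C_0N\log N$, then $\mathcal R_N=N^{-\frac\kappa{2+q}+o(1)}$, and this is the minimax exponent.*

*Proof.* The first item follows from Theorem 3.1 with $\beta=\lambda_N/N$ and Proposition A.1(i). The second follows from Theorem 3.3 and Proposition A.1(iii). □

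*Remark 3.4.* For $\kappa=2$ and $q=\frac12$, the two exponents are $\frac47$ and $\frac45$. As $\kappa$ grows, the first tends to $\frac12$ and the second to infinity. We do not determine the exponent for this particular family when $\lambda_N=aN\log N$ with $0<a<C_0$.

## 4. Gibbs distributions and pure noise

Let $\mathbb P_\circ$ be the law under which $X\sim\mu$ and $Y$ is an independent fair sign. Let $r^\circ$ denote the empirical error rate on a sample of size $N$ from $\mathbb P_\circ$. We first show that, among good classifiers, the Gibbs distribution cannot favor a set much more than it would on pure noise. We then show that on pure noise it is very unevenly spread.

**4.1. Erasing the labels.**

**Lemma 4.1.** *Fix $\theta$ and $\lambda=tN\ge0$. Let $G\subset U$ be measurable sets of classifiers with $\pi(U)>0$. Let $W_1,\dots,W_M\subset\mathcal X$ satisfy*
$$\max_l\mu\big(|\eta_\theta|\mathbb 1_{W_l}\big)\le\Delta,\qquad\sup_{f\in U}\min_l\mu\big(|\eta_\theta|\mathbb 1_{f\ne f_\theta}\mathbb 1_{W_l^c}\big)\le\Delta'.$$
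*There are a coupling of the samples from $\mathbb P_\theta$ and $\mathbb P_\circ$ and a random variable $V$ such that, for any $x>0$, with probability at least $1-e^{-x}$,*
$$\pi_{-\lambda r}(G)\le\pi_{-\lambda r^\circ}(G\,|\,U)\,\exp\big\{2tV+N(e^t-1)\Delta'+2x\big\}.$$
*Moreover, $V\le N\Delta+2\log M$ with probability at least $1-1/M$, and $V=0$ if all the $W_l$ are empty.*

*Proof.* Start from a sample $(X_i,Y_i^\circ)$ drawn from $\mathbb P_\circ$. Whenever $Y_i^\circ\ne f_\theta(X_i)$, reverse the label with probability $|\eta_\theta(X_i)|$. The result is a sample from $\mathbb P_\theta$.

Let $I$ be the set of reversed indices and $D(f)\triangleq\#\{i\in I:f(X_i)\ne f_\theta(X_i)\}$. Let $\rho$ be the distribution on $U$ obtained by weighting $\pi$ by $e^{-t}$ for each error outside $I$. On $I$, a classifier makes $D(f)$ errors in the new sample and $|I|-D(f)$ in the old one. Hence
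$$\pi_{-\lambda r}(G)\le\frac{\rho(\mathbb 1_Ge^{-tD})}{\rho e^{-tD}}\le\frac{\rho(\mathbb 1_Ge^{tD})}{\rho e^{tD}}\,(\rho e^{tD})^2=\pi_{-\lambda r^\circ}(G|U)\,(\rho e^{tD})^2,$$
where we used $1/\rho e^{-tD}\le\rho e^{tD}$.

Let $V\triangleq\max_l\#\{i\in I:X_i\in W_l\}$. For $f\in U$, let $l(f)$ be the first index attaining the minimum in the hypothesis. Then $D\le V+D'$, where $D'(f)$ counts only the disagreements outside $W_{l(f)}$.

Put $m=\mu|\eta_\theta|$. The variable $|I|$ is binomial with parameters $(N,m/2)$. Given $I$ and the observations outside $I$, the distribution $\rho$ is fixed and the points $(X_i)_{i\in I}$ are independent with law $m^{-1}|\eta_\theta|\cdot\mu$. Therefore
$$\mathbb E\,\rho e^{tD'}\le\mathbb E\big[1+(e^t-1)\Delta'/m\big]^{|I|}\le\exp\{N(e^t-1)\Delta'/2\},$$
and Markov's inequality gives the main assertion.

Each count in the definition of $V$ is binomial with mean at most $N\Delta/2$, so its exponential has mean at most $e^{N\Delta}$. Markov's inequality and a union bound give the estimate on $V$. □

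**4.2. A minoration for partition functions.** We begin with a geometric fact.

**Lemma 4.2.** *Let $\nu$ be a probability distribution on $\mathcal X$, let $0<\omega\le1$, and let $k\ge2$ be an integer. Among any $(2k)^{1+\omega^{-2}}$ or more classifiers $f_l$, one can find $k$, together with a function $g:\mathcal X\to[-1,1]$, such that $\nu[(f_j-g)(f_l-g)]\le\omega$ for any two of these $k$.*

*Proof.* We work in $L^2(\nu)$. We build $[-1,1]$-valued functions $g_i$ and index sets $J_i$ with
$$|J_i|\ge(2k)^{1+\omega^{-2}-i},\qquad\|f_l-g_i\|^2\le1-i\omega^2\quad(l\in J_i),$$
starting from $g_0=0$ and the set of all indices. Since $J_i$ is nonempty, these conditions force $i\le\omega^{-2}$, and hence $|J_i|\ge2k$.

Take a maximal subset of $J_i$ in which the vectors $f_l-g_i$ have pairwise inner products at most $\omega$. If it has at least $k$ elements, we are done. Otherwise, by maximality, it contains an index $j$ for which
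$$J_{i+1}\triangleq\{l\in J_i:\langle f_l-g_i,f_j-g_i\rangle>\omega\}$$
has at least $|J_i|/(2k)$ elements. Set $g_{i+1}\triangleq g_i+\omega(f_j-g_i)$. For $l\in J_{i+1}$,
$$\|f_l-g_{i+1}\|^2\le1-i\omega^2-2\omega^2+\omega^2,$$
so the construction continues. As $i\le\omega^{-2}$, it must stop. □

**Lemma 4.3.** *Let $0<\gamma\le1\le\beta$, $0\le t\le\beta$ and $\xi\triangleq\gamma/(12\beta)$. Let $f_1,\dots,f_M$ satisfy $\nu(f_j\ne f_l)\ge\gamma$ for $j\ne l$. Let $G_l\subset\{f:\nu(f\ne f_l)\le\xi\}$ be measurable sets whose union $U$ has $\pi(U)>0$. Draw $n$ independent inputs from $\nu$ with independent fair labels. Let $\hat\rho$ be the distribution on $U$ obtained by weighting $\pi$ by $e^{-t}$ for each error. If $32\xi^{-6}\le\log M\le n$, then*
$$\frac1M\sum_{l=1}^M\mathbb P\big(\hat\rho(G_l)>e^{-\Gamma}\big)\le2M^{-\xi^6/288},\qquad\text{where }\ \Gamma\triangleq\frac{\xi^3t}{12}\sqrt{n\log M}.$$

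*Proof.* The case $t=0$ is trivial, and indices with $\pi(G_l)=0$ contribute nothing. Let $Q_\circ$ be the law of the sample, and put
$$H_l\triangleq\log\int_{G_l}\exp\Big\{\frac t2\sum_{i=1}^nY_if(X_i)\Big\}\pi(df).$$
Define $H$ in the same way with $U$ in place of $G_l$. Then $\hat\rho(G_l)=e^{H_l-H}$. Changing one observation changes $H$, and each $H_l$, by at most $t$.

We claim that fewer than $\sqrt M$ indices satisfy
$$Q_\circ H_l>Q_\circ H-2\Gamma. \tag{4.1}$$
This suffices. For any other index, the bounded differences inequality [4, Theorem 6.2] gives
$$Q_\circ(H_l-H>-\Gamma)\le\exp\{-\Gamma^2/(2nt^2)\}=M^{-\xi^6/288}.$$

Suppose the claim fails, and let $k\triangleq\lceil M^{\xi^4/8}\rceil$. The hypothesis on $M$ gives $2k+2\le M^{\xi^4/4}$, so $(2k+2)^{1+\xi^{-4}}\le\sqrt M$. Lemma 4.2 with $\omega=\xi^2$ then provides a function $g$ and $k+1$ indices satisfying (4.1). At most one of them has $\nu|f_l-g|<\gamma$, because $\nu|f_j-f_l|\ge2\gamma$. We keep a set $J$ of $k$ indices with $\nu|f_l-g|\ge\gamma$.

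Put $h\triangleq\sqrt{(\log k)/n}\le1$. For $l\in J$ and $0\le s\le1$, let $Q_{l,s}$ be the law of $n$ independent observations with input distribution $\nu$ and $\mathbb E(Y|X)=sh(f_l-g)(X)/2$.

*The perturbation raises $H_l$.* Let $\vartheta\triangleq\tanh(t/2)$. Let $\bar f(x)$ be the mean of $f(x)$ under the Gibbs distribution on $G_l$ built from the first $n-1$ observations. A last observation $(x,y)$ adds $\log\cosh(t/2)+\log(1+\vartheta y\bar f(x))$ to $H_l$. By symmetry between the observations, and since $f_l-g=f_l|f_l-g|$,
$$\frac d{ds}Q_{l,s}H_l=\frac{nh}4\,Q_{l,s}\,\nu\big[|f_l-g|\cdot2\operatorname{artanh}(\vartheta\bar ff_l)\big].$$
The function $2\operatorname{artanh}(\vartheta z)$ is at least $2\vartheta z$ on $[0,1]$ and, by concavity, at least $tz$ on $[-1,0]$. Since $2\vartheta\le t$, it is at least $2\vartheta-t(1-z)$ on $[-1,1]$.

We also have $|f_l-g|\le2$ and $\nu(1-\bar ff_l)\le2\xi$. Finally $\vartheta\ge t/(2+t)\ge t/(3\beta)$, so that $\vartheta\gamma\ge4\xi t$. The derivative is therefore at least $\frac{nh}4(8\xi t-4\xi t)$, and
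$$Q_{l,1}H_l\ge Q_\circ H_l+\xi t\sqrt{n\log k}. \tag{4.2}$$

*A random perturbation raises $H$ by less.* Let $\bar Q\triangleq k^{-1}\sum_{l\in J}Q_{l,1}$. By Jensen's inequality, $K(\bar Q,Q_\circ)$ is at most the logarithm of the second moment of the likelihood ratio. Thus
$$K(\bar Q,Q_\circ)\le\log\frac1{k^2}\sum_{j,l\in J}\Big(1+\frac{h^2}4\nu[(f_j-g)(f_l-g)]\Big)^n\le\log\big(1+k^{\xi^2/4}\big)\le\frac{\xi^2}2\log k,$$
where the last step uses $\xi^2\log k\ge4$.

Bounded differences give $\log Q_\circ e^{z(H-Q_\circ H)}\le nz^2t^2/8$ for all real $z$. The variational formula for $K$ then yields
$$\bar QH\le Q_\circ H+t\sqrt{nK(\bar Q,Q_\circ)/2}\le Q_\circ H+\tfrac12\xi t\sqrt{n\log k}. \tag{4.3}$$

Since $H_l\le H$, inequalities (4.2) and (4.3) imply
$$\frac1k\sum_{l\in J}Q_\circ H_l\le Q_\circ H-\tfrac12\xi t\sqrt{n\log k}\le Q_\circ H-2\Gamma .$$
This contradicts (4.1). □

*Remark 4.1.* When $t$ is large, classifiers drawn from $G_l$ can disagree with $f_l$ on many sample points. The proof avoids this difficulty by only examining the prediction at a point that has been left out. This is why the loss in Lemma 4.3 is a power of $\beta$ rather than a power of $e^\beta$.

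## 5. Proofs

**5.1. Proof of Theorem 3.1.**

*5.1.1. Reduction.* Let $u$ be small, and let $L$ satisfy $bL^{-q}=1/(2b)$. Cover the separated set in (A1) by the balls of an $Lu$-net. One ball contains points $\theta_1,\dots,\theta_M$ such that
$$M=\big\lceil e^{u^{-q}/(2b)}\big\rceil,\qquad\mu(f_j\ne f_l)\ge u,\qquad d(\theta_j,\theta_l)\le C_1u\qquad(j\ne l). \tag{5.1}$$
Here $C_1=2L$, and the subscript $j$ stands for $\theta_j$. Given $\epsilon>0$, let $G_j\triangleq\{f:\mathcal E_j(f)\le\epsilon\}$ and $U\triangleq\bigcup_jG_j$. For two choices of $(u,\epsilon)$, we shall prove that every fixed $\lambda=tN\in[0,\beta N]$ satisfies
$$\frac1M\sum_{j=1}^M\mathbb P_j^{\otimes N}\big(\pi_{-\lambda r}(G_j)>\tfrac12\big)\le N^{-2}. \tag{5.2}$$
This is trivial if $\pi(U)=0$, so we assume $\pi(U)>0$.

Granting (5.2), take a union bound over the integers $\lambda\le\beta N$, of which there are at most $N^2/2$. For some $j$, with probability at least $\frac12$, all these integers satisfy $\pi_{-\lambda r}\mathcal E_j\ge\epsilon/2$. For real $\lambda$, the density of $\pi_{-\lambda r}$ with respect to $\pi_{-\lfloor\lambda\rfloor r}$ is at least $1/e$. The left-hand side of the theorem is therefore at least $\epsilon/(4e)$.

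*5.1.2. The second term.* Take
$$u=c_1(Ne^\beta)^{-1/(\kappa+q)},\qquad\epsilon=\big(u/(3b+3)\big)^\kappa.$$
By (1.1), the sets $G_j$ are disjoint. By (A3), $\mathcal E_j\le Cu^\kappa$ on $U$. For $c_1$ small enough,
$$Ne^\beta Cu^\kappa=Cc_1^{\kappa+q}u^{-q}\le\tfrac14\log M.$$
Apply Lemma 4.1 with empty sets $W_l$ and $x=\frac18\log M$. Under $\mathbb P_j$, except with probability $M^{-1/8}$,
$$\pi_{-\lambda r}(G_j)\le\sqrt M\,\pi_{-\lambda r^\circ}(G_j|U).$$
The numbers $\pi_{-\lambda r^\circ}(G_j|U)$ sum to one, so at most $2\sqrt M$ of them exceed $1/(2\sqrt M)$. The law of the noise sample does not depend on $j$. Hence the left-hand side of (5.2) is at most $M^{-1/8}+2M^{-1/2}$. This proves (5.2), since $\log M$ is at least a positive power of $N$.

*5.1.3. The first term.* Take $u=c_2\beta^{-6}u_N$, where the small constant $c_2$ is chosen at the end. Since $\kappa>1$ and $\beta\le C\log N$, both $u^{-q}$ and $Nu^{1+q}$ are at least positive powers of $N$.

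Let $A\triangleq\{|\eta_1|\le(C_2u)^{\kappa-1}\}$. By (1.1), for $C_2$ large enough and every $j$,
$$\mu(\{f_j\ne f_1\}\setminus A)\le\frac{b(C_1u)^\kappa}{(C_2u)^{\kappa-1}}\le\frac u4.$$
Thus $\mu(A\cap\{f_j\ne f_l\})\ge u/2$ for $j\ne l$. With (A2), this gives $u/2\le\mu(A)\le bC_2u$. Set
$$\nu=\mu(\cdot|A),\qquad\gamma=\frac1{2bC_2},\qquad\xi=\frac\gamma{12\beta},\qquad\epsilon=e^{-\beta}\Big(\frac{\xi u}{2b+2}\Big)^\kappa.$$
Then $\nu(f_j\ne f_l)\ge\gamma$, and (1.1) gives $\nu(f\ne f_j)\le\xi$ on $G_j$. In particular, the $G_j$ are disjoint. Note that $\epsilon$ has the required order $\beta^{-7\kappa}e^{-\beta}u_N^\kappa$.

*The noise sample.* Except with probability $e^{-Nu/16}$, the number $n$ of inputs in $A$ is at least $Nu/4$. In that case $32\xi^{-6}\le\log M\le n$. Condition on the indices of these inputs and on all the other observations, and absorb the latter into the prior. Lemma 4.3 then applies. In addition, at most $\sqrt M$ of the numbers $\pi_{-\lambda r^\circ}(G_j|U)$ exceed $M^{-1/2}$. Taking the geometric mean of the two bounds, we obtain
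$$\pi_{-\lambda r^\circ}(G_j|U)\le M^{-1/4}\exp\big\{-ct\beta^{-3}\sqrt{Nu^{1-q}}\big\}. \tag{5.3}$$
The probability that (5.3) fails, averaged over $j$, is at most $e^{-Nu/16}+2M^{-\xi^6/288}+M^{-1/2}$.

*The true sample.* Fix $j$, and let $W_l\triangleq\{f_j\ne f_l\}\cup\{|\eta_j|>2b|\eta_l|\}$. Let $f$ be the classifier $f_j$ reversed on $W_l$. It differs from $f_l$ only where $|\eta_l|<|\eta_j|/(2b)$, so $\mathcal E_l(f)\le\mathcal E_j(f)/(2b)$. Inserting this in (A3) gives
$$\mu(|\eta_j|\mathbb 1_{W_l})=\mathcal E_j(f)\le2b(C_1u)^\kappa\triangleq\Delta.$$
Outside $W_l$ we have $f_j=f_l$ and $|\eta_j|\le2b|\eta_l|$. Hence Lemma 4.1 applies with $\Delta'=2b\epsilon$.

Take $x=\frac1{16}\log M$, and note that $(e^t-1)\epsilon\le te^\beta\epsilon\le tu^\kappa$. Outside a further event of probability $M^{-1/16}+M^{-1}$, inequality (5.3) gives
$$\pi_{-\lambda r}(G_j)\le M^{-1/8}\exp\Big\{t\Big[C(Nu^\kappa+\log M)-c\beta^{-3}\sqrt{Nu^{1-q}}\Big]\Big\},$$
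where $c$ and $C$ do not depend on $c_2$. Now
$$\frac{Nu^\kappa}{\sqrt{Nu^{1-q}}}=\Big(\frac u{u_N}\Big)^{\frac{2\kappa-1+q}2}\le\sqrt{c_2}\,\beta^{-3},\qquad\frac{\log M}{\sqrt{Nu^{1-q}}}\le\frac C{\sqrt{Nu^{1+q}}}.$$
So the square bracket is negative for $c_2$ small and $N$ large, and then $\pi_{-\lambda r}(G_j)\le M^{-1/8}\le\frac12$. The exceptional probabilities add up to less than $N^{-2}$. This proves (5.2) and the theorem. □

**5.2. Proof of Theorem 3.2.**

*5.2.1. The family.* Start from any family satisfying (A), for instance Example 1.2. For $k\ge1$, let $\mathcal N_k$ be a $2^{-k}$-net with $\log|\mathcal N_k|\le C2^{kq}$. Let $\theta^{(k)}\in\mathcal N_k$ be within $2^{-k}$ of $\theta$.

Give the original input space the measure $\mu/2$. Add disjoint regions $\mathcal X_k\triangleq\{0,1\}^{\mathcal N_k}\times[0,1]$, each carrying the uniform measure of total mass $1/(2k(k+1))$. On $\mathcal X_k$, put
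$$\eta_\theta(\sigma,z)\triangleq1-\tfrac12\sigma(\theta^{(k)}).$$
On the new regions, all Bayes classifiers equal $+1$ and $\frac12\le\eta_\theta\le1$. The enlarged family therefore satisfies (A) with the same $\kappa$, $q$ and $d$, and a larger $b$. From now on, all notation refers to it.

*5.2.2. The prior.* Write $\varepsilon=\varepsilon_N(\beta)$, $\ell=\log^4N$ and $p=\varepsilon\ell<1$. Let $k$ be the largest integer such that
$$u\triangleq2^{-k}\ge\min\{u_N,\ \varepsilon^{1/\kappa}\ell^{1/q}\}.$$
Then $k\le C\log N$. The definition of $\varepsilon$ and the range of $\beta$ give
$$u_N^{-q}\le Nu_N^\kappa\le Ne^\beta\varepsilon,\qquad\varepsilon^{-q/\kappa}\le\min(Ne^\beta\varepsilon,\,N).$$
Consequently
$$B\triangleq Nu_N^\kappa+u^{-q}\le\frac{2N}\ell\min(pe^\beta,1). \tag{5.4}$$

Cut $[0,1]$ into $2^N$ equal cells. To draw from $\pi$, choose $g$ uniformly in $\mathcal N_k$ and mark each cell independently with probability $p$. Output $f_g$, reversed at those $(\sigma,z)\in\mathcal X_k$ for which $\sigma(g)=1$ and $z$ lies in a marked cell.

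Fix $\theta$ and write $g^*=\theta^{(k)}$. Below, an event is called negligible if its probability is at most $Ce^{-N^c}$. Such events do not affect the claimed bound.

*5.2.3. Empirical errors on the net.* We claim that, outside a negligible event,
$$N[r(f_{g^*})-r(f_g)]\le CB\qquad\text{for all }g\in\mathcal N_k. \tag{5.5}$$
Let $Z(g)=r(f_g)-R(f_g)$. Let $k_0\le k$ be the largest integer with $2^{-k_0}\ge u_N$. For $k_0\le i\le k$, Bernstein's inequality and a union bound show that, with probability at least $1-\exp(-2^{iq})$,
$$|Z(g)-Z(g')|\le C\sqrt{\mu(f_g\ne f_{g'})2^{iq}/N}+C2^{iq}/N$$
for all $g,g'\in\mathcal N_i\cup\mathcal N_{i-1}\cup\{\theta\}$.

Project $g\in\mathcal N_k$ successively on $\mathcal N_{k-1},\dots,\mathcal N_{k_0}$, and compare the last point with $\theta$. Since $0<q<1$, the geometric sums give
$$|Z(g)-Z(\theta)|\le C\sqrt{\mu(f_g\ne f_\theta)\,u_N^{2\kappa-1}}+CB/N\le\mathcal E_\theta(f_g)+CB/N.$$
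The last step uses (1.1) and Young's inequality. Hence $r(f_g)\ge r(f_\theta)-CB/N$. Since $\mathcal E_\theta(f_{g^*})\le bu^\kappa\le CB/N$, we also have $r(f_{g^*})\le r(f_\theta)+CB/N$. This proves (5.5).

*5.2.4. The posterior.* Outside a negligible event, the observations in $\mathcal X_k$ lie in distinct cells. Integrate out the marks. The posterior weight of $g$ is then proportional to $e^{-\beta Nr(f_g)}$ times one factor for each observation in $\mathcal X_k$ with $\sigma(g)=1$. This factor is $1+p(e^\beta-1)$ if the label is $-1$, and $1-p(1-e^{-\beta})\le1$ if it is $+1$.

Let $g\ne g^*$. Given $X\in\mathcal X_k$, the triple $(\sigma(g^*),\sigma(g),Y)$ takes the values
$$(1,0,-1),\quad(1,0,+1),\quad(0,1,-1),\quad(0,1,+1)$$
with respective probabilities $\frac1{16},\frac3{16},0,\frac4{16}$. By (5.4), $\log|\mathcal N_k|\le CB\le CN/\ell$. Chernoff's inequality and a union bound therefore show that, outside a negligible event, for every $g\ne g^*$:

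- the first value occurs at least $cN/k^2$ times;
- the second value occurs no more often than the fourth.

By (5.4) and (5.5), the log posterior odds of $g^*$ against $g$ are then at least
$$\frac{cN}{k^2}\log\big(1+p(e^\beta-1)\big)-C\beta B\ \ge\ cB\log^2N-CB\log N.$$
It follows that the posterior probability of $\{g\ne g^*\}$ is at most $e^{-B}$, and $B$ is at least a positive power of $N$.

A cell containing no observation keeps its prior probability $p$ of being marked. The expected excess risk is therefore at most
$$bu^\kappa+p+N2^{-N}+Ce^{-N^c}\le C\ell^{\kappa/q}\varepsilon.\qquad\square$$

**5.3. Proof of Theorem 3.3.**

*5.3.1. The prior.* Let $\beta=\lambda/N$ and $\delta=(\log N/N)^{1/(2+q)}$. Cut the square into $m=\lceil\delta^{-q}\rceil$ vertical columns of equal width. Put $n=N/m$, so that $n\delta^2\ge\frac12\log N$. Subdivide the columns into square cells of side $1/L$, where $L=m\lceil N^\kappa\rceil$. Choose $C_0$ so that $\beta\ge C_0\log N$ implies $L^2e^{-\beta/4}\le N^{-\kappa}$.

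The prior will be a product over the columns, and hence so will the posterior. Fix a column $S$, and let $\|\cdot\|$ be the $L^1$ norm for the uniform probability on $S$.

Consider the $[0,1]$-valued polynomials of degree less than $1/q$ on the base of $S$. Take a $\delta$-net of this set for the supremum norm, with at most $N^C$ elements. For $g$ in the net, define $\tilde\eta_g$ on each cell as the value of $\psi(x_2-g(x_1))$ at the center of that cell. Let $\tilde f_g=\operatorname{sign}\tilde\eta_g$. These polynomials are $Cm$-Lipschitz, so $x_2-g(x_1)$ varies by at most $C\delta$ within a cell.

Let $\mathcal A_g$ consist of the sets $\{\tilde f_g(\tilde\eta_g-\tilde\eta_{g'})>0\}\subset S$, for $g'$ in the net, and of their complements in $S$. These sets are unions of cells, and $S$ is one of them. For a set $T$ of cells of $S$, let $|T\cap A|$ count those contained in $A$, and define
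$$D_g(T)\triangleq\max_{A\in\mathcal A_g}\Big|\,|T\cap A|-\frac N2\int_A(1-|\tilde\eta_g|)\,d\mu\Big|.$$
Adding or removing a cell changes $D_g$ by at most one. The prior draws $(g,T)$ with probability proportional to
$$w(g,T)\triangleq\exp\Big\{-\frac\beta2|T|-\frac\beta4D_g(T)\Big\},$$
and outputs $\tilde f_g$ reversed on $T$.

*5.3.2. The posterior interpolates.* Except with probability $N^2/L^2\le\delta^\kappa$, the observations lie in distinct cells. Let $E_g$ be the set of cells of $S$ containing an observation misclassified by $\tilde f_g$.

The pair $(g,E_g)$ makes no error in $S$, whereas $(g,T)$ makes at least $|E_g\setminus T|$ errors. The unnormalized posterior weight of $(g,T)$ is therefore at most
$$w(g,T)\,e^{-\beta|E_g\setminus T|}\le w(g,E_g)\,e^{-\frac\beta4|T\triangle E_g|}.$$
The sum of the last factor over $T\ne E_g$ equals $(1+e^{-\beta/4})^{L^2/m}-1$, which is at most $2N^{-\kappa}/m$. Thus, with posterior probability at least $1-2N^{-\kappa}$, we have $T=E_g$ in every column. The reversed cells then have total area at most $N/L^2$.

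*5.3.3. The posterior finds the boundary.* Since $\kappa\ge2$, the function $\psi$ is Lipschitz on $[-1,1]$. By Taylor's formula, the net contains some $g^*$ with $|g^*-\theta|\le C\delta$ on the base of $S$, and then $\|\tilde\eta_{g^*}-\eta_\theta\|\le C\delta$.

The number of errors of $\tilde f_g$ in $A\in\mathcal A_g$ is binomial, with mean
$$\frac N2\int_A(1-|\tilde\eta_g|)\,d\mu+\frac N2\int_A\tilde f_g(\tilde\eta_g-\eta_\theta)\,d\mu\ \le\ n.$$
By Bernstein's inequality, with probability at least $1-N^{-\kappa}$, all these counts, in all columns, are within $C(\sqrt{n\log N}+\log N)\le Cn\delta$ of their means. On this event,
$$D_{g^*}(E_{g^*})\le Cn\delta,\qquad D_g(E_g)\ge\frac n4\|\tilde\eta_g-\tilde\eta_{g^*}\|-Cn\delta,\qquad|E_g|\ge|E_{g^*}|-Cn\delta.$$
The second inequality uses the two sets of $\mathcal A_g$ associated with $g'=g^*$. The third holds because the excess risk of $\tilde f_{g^*}$, conditionally on $S$, is at most $\|\tilde\eta_{g^*}-\eta_\theta\|$. Consequently
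$$\frac{w(g,E_g)}{w(g^*,E_{g^*})}\le\exp\Big\{-\beta n\Big(\frac1{16}\|\tilde\eta_g-\tilde\eta_{g^*}\|-C\delta\Big)\Big\}.$$
Now $n\delta$ is at least a positive power of $N$, and the net has at most $N^C$ elements. So, with posterior probability at least $1-3N^{-\kappa}$, every column has $T=E_g$ and $\|\tilde\eta_g-\tilde\eta_{g^*}\|\le C\delta$.

For $0\le y\le y'\le1$, monotonicity of $\psi$ gives
$$\int_0^1|\psi(x_2-y)-\psi(x_2-y')|\,dx_2=\int_y^{y'}[\psi(1-z)+\psi(z)]\,dz\ge c\,(y'-y).$$
Hence the mean of $|g-g^*|$ over the base of $S$ is at most $C\delta$. So is its supremum, because norms on polynomials of bounded degree are equivalent.

Apart from the reversed cells, the drawn classifier thus differs from $f_\theta$ only where $|x_2-\theta(x_1)|\le C\delta$. Its excess risk is at most $C\delta^\kappa+N/L^2\le C\delta^\kappa$. All the exceptional probabilities are also at most $C\delta^\kappa$. □

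## Appendix A. Three standard bounds

The following bounds serve only as points of comparison. Their proofs follow known lines, and the first is Audibert's rate.

**Proposition A.1.** *Assume (A).*

*(i) The uniform prior on the classifiers of a minimal $u_N$-net, with $\lambda=Nu_N^{\kappa-1}\le N$, satisfies $\sup_\theta\mathbb E_\theta\,\pi_{-\lambda r}\mathcal E_\theta\le Cu_N^\kappa$.*

*(ii) Every estimator has worst-case expected excess risk at least $cN^{-\kappa/q}$.*

*(iii) In Example 1.2 with $\kappa\ge2$, every estimator has worst-case expected excess risk at least $cN^{-\kappa/(2+q)}$.*

*Proof.* (i) By [1, Theorem 4.8], for $0<\lambda\le N$ and $x>0$, with probability at least $1-e^{-x}$, every distribution $\rho$ satisfies
$$\rho\mathcal E_\theta\le\rho r-r(f_\theta)+\frac\lambda N\int\mu(f\ne f_\theta)\,\rho(df)+\frac{K(\rho,\pi)+x}\lambda.$$
The Gibbs distribution minimizes $\rho r+K(\rho,\pi)/\lambda$. Compare it with the Dirac mass at the net point closest to $\theta$, integrate the tail, and use (1.1) and Jensen's inequality. The expected excess risk $E$ then satisfies $E\le Cu_N^\kappa+Cu_N^{\kappa-1}E^{1/\kappa}$. Hence $E\le Cu_N^\kappa$.

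(ii) Use (5.1) with $u=cN^{-1/q}$, so that $M\ge2^{N+1}$. The events $\{\mu(\hat f\ne f_j)<u/2\}$ are disjoint, and $\mathbb P_j^{\otimes N}\le2^N\mathbb P_\circ^{\otimes N}$. So one of them has probability at most $\frac12$ under the corresponding $\mathbb P_j^{\otimes N}$. Conclude by (1.1).

(iii) Use (5.1) with $u=cN^{-1/(2+q)}$. Since $\psi$ is Lipschitz and bounded by $\frac12$ on $[-1,1]$, we have $NK(\mathbb P_j,\mathbb P_l)\le CNu^2\le\frac14\log M$ for small $c$. Conclude by Fano's inequality and (1.1). □
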